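# Efficiency of projections for outlier detection in dynamic factor models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Outliers in a vector time series are often sought by applying a univariate method to linear combinations of its components. We ask by what factor the information about an additive outlier can shrink when the series is replaced by its best linear combination. For general stationary series there is no bound. For a dynamic factor model with $K$ independent factors and white idiosyncratic noise, we show that the worst-case loss is exactly $2^K$ in every dimension. An explicit list of $2^K$ projections, computed without the factor spectra, guarantees this bound, and no shorter list of that kind guarantees any bound. For ARMA factors of total order $n$ the worst-case loss is exactly $\min(n+1,2^K)$ if the roots are real, and at most seven times this value otherwise. For $r$ jointly analyzed projections we determine the loss up to a polynomial factor. We determine it exactly, for every $r$, when the idiosyncratic components may be autocorrelated.

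## Contents

1. Introduction
2. The model and the information about an outlier
3. The loss of a single projection
4. ARMA factors
5. Joint analysis of several projections
6. Autocorrelated idiosyncratic components
7. Dependent factors and outliers at the end of the sample
8. Conclusions

Appendix A: Proofs

## 1. Introduction

Likelihood ratio tests for outliers in a time series go back to (7), and were extended to vector series in (15). The multivariate tests need a model for the whole series, which is hard to obtain when the dimension is large. A common alternative is to form scalar series $z'y_t$ and search each of them with a univariate method.

The direction $z$ has been chosen by optimizing kurtosis (9) and by independent component analysis (2). For the dynamic factor model with mutually independent factors, Baragona and Battaglia (1) proposed to search the projections that annihilate the loading matrix, together with the estimated factors. Projections on the factor and idiosyncratic spaces are also the basis of the high-dimensional procedure in (8).

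Such a reduction has a cost. The optimal multivariate filter combines the components with different weights at different frequencies, while a projection uses the same weights at all of them. We ask how large this cost can be in the model of (1), even if the best direction is supplied.

We have not found this question treated in the literature. It is shown in (9) that a test along a suitable direction can be more powerful than a general multivariate test, but that comparison does not bound the information discarded. The closest general bound we know comes from the Kantorovich inequality. If the spectral density matrix lies between $\Sigma$ and $\kappa\Sigma$ for a fixed $\Sigma$, the loss is at most $(\kappa+1)^2/(4\kappa)$. This bound grows with the dynamic range of the spectra, and it becomes void near a unit root.

Our main finding is that independence of the factors gives bounds that involve neither the spectra nor the loadings. The sharp constant is $2^K$ for arbitrary factors and $K+1$ for ARMA(1,1) factors. If the $N$ idiosyncratic components are autocorrelated too, it is $\binom{N+K}{K+1}$.

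The upper bounds start from a known device, the expansion of an inverse matrix as a determinant-weighted average over subsets. It appears in least squares theory (3) and in the analysis of determinantal sampling (5; 13). We also borrow the idea of bounding the length of a rational curve by integral geometry (6; 16). The lower bounds rest on a construction in which factors are switched on and off in the order of a Gray code (12), and on the set-pairs inequality of Bollobás (4).

Section 2 defines the loss. Section 3 treats a single projection, and Section 4 specializes to ARMA factors. Several projections are considered in Section 5 and autocorrelated idiosyncratic components in Section 6. Section 7 describes two situations in which no bound holds, and Section 8 contains final remarks. All proofs are collected in Appendix A.

## 2. The model and the information about an outlier

Consider the $N$-component series

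$$y_t=Ax_t+\omega\Delta_t+\eta_t,\qquad t\in\mathbb Z, \tag{2.1}$$

where $A=[a_1,\dots,a_K]$ has rank $K$ and $1\le K<N$. We make the following assumptions.

1. The factors $x_{1t},\dots,x_{Kt}$ are mutually independent, zero mean, stationary Gaussian processes with spectral densities $f_1,\dots,f_K$.
2. $\eta_t$ is Gaussian white noise, independent of the factors, with nonsingular diagonal covariance matrix $\Sigma_\eta$.
3. $\omega\neq0$ is a fixed vector, $\Delta_{t_0}=1$, and $\Delta_t=0$ for $t\ne t_0$.

This is the model of (1), except that we leave the factor variances free, which only rescales the columns of $A$. Spectral densities are normalized so that the density of a white noise equals its variance. The series without the outlier then has the real spectral density matrix

$$F(\lambda)=\Sigma_\eta+\sum_{k=1}^K f_k(\lambda)a_ka_k'.$$

Let $V$ be a subspace of $\mathbb R^N$, let the columns of $W$ be a basis of $V$, and suppose that only $W'y_t$ is retained. Define

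$$h_V(\lambda)=\max_{0\ne z\in V}\frac{(z'\omega)^2}{z'F(\lambda)z}=\omega'W\{W'F(\lambda)W\}^{-1}W'\omega,\qquad J(V)=\frac1\pi\int_0^\pi h_V(\lambda)\,d\lambda. \tag{2.2}$$

We call $J(V)$ the *information* about the outlier, for the following reason. In a finite sample, the noncentrality of the likelihood ratio test is the quadratic form of $W'\omega$ in the inverse covariance matrix of the interpolation error at $t_0$. By Kolmogorov's interpolation formula (11), it tends to $J(V)$ as the sample extends on both sides of $t_0$. The most powerful test of level $\alpha$ therefore has limiting power $\Phi\{\sqrt{J(V)}-\Phi^{-1}(1-\alpha)\}$, where $\Phi$ is the standard normal distribution function.

We write $h$ and $J$ when $V=\mathbb R^N$, so that $h=\omega'F^{-1}\omega$, and $J(z)$ when $V$ is the line through $z$. The *loss* of $r$ projections is

$$L_r=\frac{J}{\sup_{\dim V\le r}J(V)}.$$

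An outlier must be $\sqrt{L_r}$ times larger to be detected from the best $r$ projections with the power available from the whole series. The subspace may depend on $\omega$ and on all the parameters, so $L_r$ measures the cost of the reduction alone.

The loss is unchanged by nonsingular linear transformations of $y_t$. Whenever orthogonal projectors are used, we suppose that the components have been rescaled so that $\Sigma_\eta=I$.

For a patch of outliers, or any summable sequence $\Delta_t$, the integral in (2.2) acquires the weight $|\sum_t\Delta_te^{-\mathrm i\lambda t}|^2$. All our upper bounds on $L_r$ hold with such a weight, with the same proofs.

## 3. The loss of a single projection

For $S\subseteq\{1,\dots,K\}$ let $A_S$ be the matrix with columns $a_k$, $k\in S$, and put

$$Z_S=I-A_S(A_S'A_S)^{-1}A_S',\qquad p_S(\lambda)=\frac{\det(A_S'A_S)\prod_{k\in S}f_k(\lambda)}{\det F(\lambda)}.$$

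Here $Z_\emptyset=I$, and empty products and determinants equal one. The projector used in (1) is $Z=Z_{\{1,\dots,K\}}$.

The first lemma is a form of the expectation identities for determinantal sampling (5; 13). The second turns any part of $F^{-1}$ into a bound for a subspace. Inequalities between matrices refer to the positive semidefinite order.

**Lemma 1.** *For every $\lambda$, $\sum_Sp_S(\lambda)=1$ and $F(\lambda)^{-1}=\sum_Sp_S(\lambda)Z_S$.*

**Lemma 2.** *If $0\le G\le F(\lambda)^{-1}$ and $G\omega\in V$, then $h_V(\lambda)\ge\omega'G\omega$.*

For a proper subset $S$, let $k(S)$ be the smallest index outside $S$, and define

$$u_S=Z_Sa_{k(S)}/\|Z_Sa_{k(S)}\|.$$

Up to scale, $u_S'y_t$ is the least squares estimate of factor $k(S)$ when $y_t$ is regressed only on the loadings indexed by $S\cup\{k(S)\}$. These $2^K-1$ directions depend on neither $\omega$ nor the spectra.

**Theorem 3.1.** *Under Assumptions 1–3,*

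$$J\le\|Z\omega\|^2+\sum_{S\subsetneq\{1,\dots,K\}}J(u_S).$$

*The first term equals $J(Z\omega)$ whenever it is nonzero. In particular, $L_1\le2^K$.*

The lemmas and the theorem are proved in Appendix A.1. Neither the constant nor the length of the list can be reduced.

**Theorem 3.2.** *Fix $N>K\ge1$.*

*(i) The supremum of $L_1$ over all models satisfying Assumptions 1–3 is $2^K$.*

*(ii) Let a rule select directions $z_1,\dots,z_M$, with $M<2^K$, as functions of $A$, $\Sigma_\eta$ and $\omega$ alone. For every $\epsilon>0$ there is a model in which $\sum_jJ(z_j)<\epsilon J$.*

The proof is given in Appendices A.2 and A.3.

The $K$ directions $u_S$ with $|S|=K-1$ give the ordinary factor estimates. Among the directions orthogonal to all the loadings, the best is $Z\omega$. A separate search of the residual projections and of each estimated factor thus amounts to $K+1$ directions. By part (ii), it can miss almost all the information as soon as $K\ge2$. Theorem 3.1 identifies the $2^K-K-1$ series to be added.

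For example, let $N=3$, $a_1=(1,\epsilon,0)'$, $a_2=(1,-\epsilon,0)'$ and $\omega=(1,0,0)'$, with white factors of unit variance. Then $Z\omega=0$, and $J\to1/3$ as $\epsilon\to0$. Each factor estimate uses a direction orthogonal to one of the loadings, so its information tends to zero. The one additional series prescribed by Theorem 3.1 is $a_1'y_t$, and its information tends to $1/3$.

This difficulty does not arise if $\Sigma_\eta=I$ and the loadings are orthogonal, a normalization of the loadings used in (14). In that case $F(\lambda)$ has fixed eigenvectors, so $J=\|Z\omega\|^2+\sum_kJ(a_k)$ and $L_1\le K+1$.

## 4. ARMA factors

An exponential loss requires complicated spectra. Suppose that

$$\phi_k(B)x_{kt}=\theta_k(B)\varepsilon_{kt},\qquad k=1,\dots,K,$$

are stationary and invertible ARMA models, where $B$ is the back-shift operator. Let $n_k$ be the larger of the degrees of $\phi_k$ and $\theta_k$. We call $n=\sum_kn_k$ the *total order*.

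**Theorem 4.1.** *Fix $N>K\ge1$, and consider ARMA factors for which all roots of all $\phi_k$ and $\theta_k$ are real.*

*(i) If the total order is $n$, then $L_r\le(n+1)/r$ for $1\le r\le n+1$.*

*(ii) The supremum of $L_1$ over such models of total order at most $n$ is $\min(n+1,2^K)$.*

*(iii) The supremum of $L_r$ over models with ARMA(1,1) factors is $(K+1)/r$, for $1\le r\le K+1$.*

Complex roots can increase the worst case only by a constant factor.

**Theorem 4.2.** *For arbitrary ARMA factors of total order $n\ge1$, $L_r\le7n/r$ for $1\le r\le3n$. Hence the supremum of $L_1$ over models of total order at most $n$ lies between $\min(n+1,2^K)$ and $\min(7n,2^K)$.*

See Appendices A.4 and A.5 for the proofs.

The simulation design in Section 8 of (1) has four ARMA(1,1) factors, each with $\max f_k/\min f_k=289$. The Kantorovich bound with $\kappa=289$ is about 73. Theorem 4.1 gives $L_1\le5$, and this remains true however close the roots come to the unit circle.

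## 5. Joint analysis of several projections

By Lemma 1, $F(\lambda)^{-1}\omega$ always lies in the span of $\omega,a_1,\dots,a_K$. Therefore $L_{K+1}=1$. To describe the range between one and $K+1$ projections, define

$$\Lambda(K,r)=\binom{K+r-1}{\lfloor (K+r-1)/2\rfloor}\Big/\binom{K+r-1}{r-1}.$$

**Theorem 5.1.** *Let $N>K$, $1\le r\le K+1$ and $s=K+1-r$. Over all models satisfying Assumptions 1–3,*

$$\Lambda(K,r)\le\sup L_r\le\frac{(s+1)(s+2)}2\,\Lambda(K,r).$$

The proof is given in Appendix A.6. If $K\to\infty$ and $r/K\to\rho\in[0,1]$, Stirling's formula gives the exact exponential rate

$$\frac1K\log\sup L_r\to(1+\rho)\log\frac2{1+\rho}+\rho\log\rho .$$

We may also write $\Lambda(K,r)=\prod_{j=1}^{\lfloor s/2\rfloor}(K+1-j)/(r-1+j)$. Applying $(a-b)/a\le\log(a/b)\le(a-b)/b$ to each term yields

$$\lfloor s^2/4\rfloor/K\le\log\Lambda(K,r)\le\lfloor s^2/4\rfloor/r.$$

The worst-case loss is therefore exponential for every $\rho<1$. It is polynomial in $K$ if and only if $s=O(\sqrt{K\log K})$, that is, if and only if all but $O(\sqrt{K\log K})$ of the $K+1$ relevant dimensions are kept.

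## 6. Autocorrelated idiosyncratic components

In the dynamic factor model of (10) the idiosyncratic components have their own dynamics. Accordingly, let us replace Assumption 2 by the following one.

2′. The components of $\eta_t$ are zero mean stationary Gaussian processes, independent of each other and of the factors, with spectral densities bounded away from zero.

Now $\Sigma_\eta$ is replaced by a diagonal spectral density matrix, and definition (2.2) applies as before. The loss depends on the dimension, and it has a closed form for every $r$.

**Theorem 6.1.** *Let $1\le r\le N$. Over all models satisfying Assumptions 1, 2′ and 3,*

$$\sup L_r=\binom{N+K}{K+1}\Big/\binom{r+K}{K+1}=\prod_{j=0}^K\frac{N+j}{r+j}.$$

The proof is given in Appendix A.7. The term $j=0$ is the ratio $N/r$ that one expects from keeping $r$ out of $N$ independent series. Each common factor contributes one further term.

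## 7. Dependent factors and outliers at the end of the sample

In (1) the adequacy of the model is checked by testing whether the autocovariance matrices are symmetric. Symmetry alone is not enough for our bounds. They also require observations on both sides of the outlier.

**Theorem 7.1.** *Let $K=2$ and $N\ge3$. The loss of the best single projection is unbounded in each of the following situations.*

*(i) The factors are jointly stationary and Gaussian, uncorrelated at lag zero, and have symmetric autocovariance matrices, but need not be independent.*

*(ii) Assumptions 1–3 hold, but the information is computed from the observations at $t\le t_0$ only.*

The examples are given in Appendix A.8.

## 8. Conclusions

With independent factors, a suitable projection retains a share of the information about an outlier that cannot be destroyed by persistence or by collinear loadings. With white idiosyncratic noise the share is at least $2^{-K}$ in general, and at least of order $1/n$ for ARMA factors. To secure a positive share without knowing the spectra, one can add the partial regressions $u_S'y_t$ to the residual projections and the factor estimates.

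The least favorable models have roots near the unit circle and very unequal idiosyncratic variances. The constants are therefore guarantees, and should not be read as typical losses. We have treated the parameters as known and have not studied the effect of estimating them. Two gaps remain: the best constant in Theorem 4.2, and the polynomial factor in Theorem 5.1.

## Appendix A: Proofs

### A.1. Proof of Lemmas 1 and 2 and of Theorem 3.1

*Proof of Lemma 1.* For any matrix $C$, $\det(I+CC')$ is the sum of the principal minors of $C'C$, including the empty one. Taking the columns $\sqrt{f_k}\,a_k$ gives $\sum_Sp_S=1$.

Now append a column $v$. The Gram determinant of $[A_S,v]$ is $\det(A_S'A_S)\,v'Z_Sv$, so

$$\det(F+vv')=\det F\,\sum_Sp_S\,(1+v'Z_Sv).$$

The left side also equals $\det F\,(1+v'F^{-1}v)$, and $v$ is arbitrary. □

*Proof of Lemma 2.* The eigenvalues of $F^{1/2}GF^{1/2}$ lie in $[0,1]$, so $GFG\le G$. The vector $z=G\omega$ therefore satisfies $z'\omega=\omega'G\omega$ and $z'Fz\le\omega'G\omega$. If $z\neq0$, insert it in (2.2). If $z=0$ there is nothing to prove. □

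*Proof of Theorem 3.1.* For a proper subset $S$ we have $Z_S=Z_{S\cup\{k(S)\}}+u_Su_S'$. By iteration, every $Z_S$ is the sum of $Z$ and of some of the matrices $u_{S'}u_{S'}'$. Lemma 1 then gives

$$F(\lambda)^{-1}=Z+\sum_{S\subsetneq\{1,\dots,K\}}c_S(\lambda)u_Su_S',\qquad c_S(\lambda)\ge0.$$

Apply Lemma 2 to each $G=c_Su_Su_S'$, with $V$ the line through $u_S$. Summing and integrating proves the inequality. Finally, $z=Z\omega$ satisfies $z'Fz=z'\omega=\|Z\omega\|^2$. □

### A.2. A family of least favorable models

For the lower bounds it suffices to work with $N=K+1$. Indeed, we may append components that have zero loadings, zero outlier size and unit noise variance. This leaves $J$ unchanged. Deleting the appended coordinates of $z$ preserves $z'\omega$ and does not increase $z'Fz$.

Take

$$\omega=(1,0,\dots,0)',\qquad a_k=(1,k,k^2,\dots,k^K)'.$$

In this subsection we identify $z=(z_0,\dots,z_K)'$ with the polynomial $z(\xi)=\sum_jz_j\xi^j$. Then $z'\omega=z_0$ and $z'a_k=z(k)$. Let $z^S$ be the polynomial $\prod_{k\in S}(1-\xi/k)$. Different sets $S$ give vectors $z^S$ that are not proportional.

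A *path* is a sequence of distinct sets $S_0=\emptyset,S_1,\dots,S_n$ in which $S_i$ is obtained from $S_{i-1}$ by inserting one index $k_i\notin S_{i-1}$ and deleting at most one other index.

There is a path through all $2^K$ subsets. The revolving door order (12, Section 7.2.1.3) lists all subsets of a given size so that consecutive ones differ by one exchange. By relabeling, it can start from any prescribed subset of that size. We list the sizes in increasing order, starting each list from a superset of the last set of the previous one.

**Lemma 3.** *Fix a path with $n\ge1$. There are diagonal matrices $\Sigma_\eta(\tau)$, $\tau>1$, such that for any positive weights $w_0,\dots,w_n$ with sum one we can choose factors, depending on $\tau$, with the following properties.*

*(a) Factor $k$ is a stationary invertible ARMA process with real roots, and $n_k\le\#\{i:k_i=k\}$.*

*(b) If $\tau\to\infty$ along a sequence and subspaces $V_\tau$ of fixed dimension converge to $V$, then*

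$$\limsup\frac{J(V_\tau)}{J}\le\sum_{i:\,z^{S_i}\in V}w_i.$$

*Proof.* The idea is to give each $S_i$ its own frequency band, in which only directions close to $z^{S_i}$ carry information.

*The model.* Put $\Sigma_\eta=\operatorname{diag}(\sigma_0^2,\dots,\sigma_K^2)$, where $\sigma_j^2=\tau^i$ for the first $i$ such that $|S_i|=j$. If there is no such $i$, put $\sigma_j^2=\tau^{n+1}$.

For $1\le m\le n$, let $e(m)$ be the first $i>m$ with $k_m\notin S_i$, or $n+1$ if there is none. Let $v=v(\lambda)=|1-e^{\mathrm i\lambda}|^2$. With positive constants $c_m$ to be chosen later, define

$$\psi_m=\Big\{\tau^{-e(m)}+\frac1{c_m\tau^{2n+1-m}v}\Big\}^{-1},\qquad f_k=\tau^{-1}+\sum_{m:\,k_m=k}\psi_m .$$

Each $\psi_m$ has the form $Cv/(v+C')$ with $C,C'>0$. Thus $f_k$ is a rational function of $v$ with negative poles. Its numerator and denominator have the same degree, which is at most $\#\{m:k_m=k\}$.

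Unless $f_k$ is constant, its imaginary part at a complex $v$ has the sign of $\operatorname{Im}v$. It is also positive for $v\ge0$, so its zeros are negative. Every factor $v+c$ with $c>0$ equals $\rho^{-1}|1-\rho e^{\mathrm i\lambda}|^2$, where $\rho\in(0,1)$ solves $(1-\rho)^2=c\rho$. This proves (a).

*Linear forms attached to the path.* We have

$$z'Fz=\sum_j\sigma_j^2z_j^2+\sum_kf_k\,z(k)^2.$$

Let $T_i$ be the set of the $K$ linear forms $z(k)$, $k\in S_i$, and $z_j$, $j>|S_i|$. Their common zeros are the multiples of $z^{S_i}$.

In passing from $T_{i-1}$ to $T_i$, the form $z(k_i)$ enters and one form $\ell_i$ leaves. It is $z(k)$ if an index $k$ is deleted, and $z_{|S_i|}$ otherwise. Put $\ell_0(z)=z_0$. None of the forms $z_0$, $\ell_i$ and, for $i<n$, $z(k_{i+1})$ vanishes at $z^{S_i}$. Each of them therefore completes $T_i$ to a basis of the linear forms.

*Pointwise limits.* Cut $[0,\pi]$ at the points $\tau^{i-n-1/2}$, $i=1,\dots,n$, into consecutive intervals $I_0,\dots,I_n$. On $I_i$ write $\lambda=\tau^{i-n}\mu$ and $X=\tau^{2(n-i)}v(\lambda)$. Then $4\mu^2/\pi^2\le X\le\mu^2$, and $X\to\mu^2$ for fixed $\mu$ if $i<n$. Moreover,

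$$\tau^{-i}\psi_m=\Big\{\tau^{i-e(m)}+\frac{\tau^{m-i-1}}{c_mX}\Big\}^{-1}. \tag{A.1}$$

Fix $\mu>0$ and let $\tau\to\infty$. Expression (A.1) tends to infinity if $m\le i<e(m)$, to $1$ if $e(m)=i$, to $c_{i+1}\mu^2$ if $m=i+1$, and to zero otherwise. Similarly, $\tau^{-i}\sigma_j^2$ tends to infinity if $j>|S_i|$, to $1$ if $\ell_i$ is $z_j$, and to zero otherwise.

Hence, in $\tau^{-i}z'Fz$, the coefficients of the squares of the forms in $T_i$ tend to infinity. The remaining terms converge to the quadratic form

$$\ell_i(z)^2+c_{i+1}\mu^2z(k_{i+1})^2,$$

whose second term is absent when $i=n$. Write the value of this form at $z^{S_i}$ as $\alpha_i+\beta_i\mu^2$. Here $\alpha_i>0$ does not depend on the constants $c_m$, $\beta_n=0$, and $\beta_i$ is a positive multiple of $c_{i+1}$ for $i<n$. We claim that

$$\liminf\tau^ih\ge\frac1{\alpha_i+\beta_i\mu^2},\qquad \limsup\tau^ih_{V_\tau}\le\frac{\mathbf 1\{z^{S_i}\in V\}}{\alpha_i+\beta_i\mu^2}. \tag{A.2}$$

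The first inequality follows by inserting $z^{S_i}$ in (2.2). For the second, suppose that $\tau^ih_{V_\tau}\to\gamma\in(0,\infty]$ along a subsequence. Then there are vectors $z\in V_\tau$ with $z_0=1$ and $\tau^{-i}z'Fz\to1/\gamma$. All forms in $T_i$ tend to zero on these vectors, so the vectors converge to $z^{S_i}$. It follows that $z^{S_i}\in V$ and $1/\gamma\ge\alpha_i+\beta_i\mu^2$.

*Domination.* Below, $c$ and $C$ denote positive constants independent of $\tau$ and $\mu$. If $i\ge1$, then $\tau X\ge4/\pi^2$ on $I_i$, so (A.1) is at least $c$ whenever $m\le i\le e(m)$. Together with the choice of the $\sigma_j^2$, this shows that the squares of all forms in $T_i\cup\{\ell_i\}$ have coefficients at least $c$ in $\tau^{-i}z'Fz$ on $I_i$. For $i=0$ the same conclusion follows from the $\sigma_j^2$ alone.

If $i<n$ and $1\le\mu\le\tau^{1/2}$, then (A.1) is at least $c\mu^2$ whenever $m\le i+1\le e(m)$. Also $\tau^{-i}\sigma_j^2\ge\tau\ge\mu^2$ for $j>|S_i|$. In this range the squares of all forms in $T_i\cup\{z(k_{i+1})\}$ have coefficients at least $c\mu^2$.

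Both sets of forms are bases, and $\mu\le\pi$ on $I_n$. Thus $\tau^{-i}z'Fz\ge c(1+\mu^2)\|z\|^2$ on $I_i$, and

$$\tau^ih_{V_\tau}\le\tau^ih\le C/(1+\mu^2). \tag{A.3}$$

*Integration.* The quantity $\pi\tau^nJ(V_\tau)$ is the sum over $i$ of $\int\tau^ih_{V_\tau}\,d\mu$, taken over the range of $\mu$ that corresponds to $I_i$. This range increases to $(0,\infty)$ if $i<n$, and to $(0,\pi)$ if $i=n$, apart from endpoints. Put

$$W_i=\int_0^\infty\frac{d\mu}{\alpha_i+\beta_i\mu^2}=\frac{\pi}{2\sqrt{\alpha_i\beta_i}}\quad(i<n),\qquad W_n=\frac\pi{\alpha_n}.$$

By (A.2), (A.3) and Fatou's lemma in both directions,

$$\liminf\pi\tau^nJ\ge\sum_iW_i,\qquad\limsup\pi\tau^nJ(V_\tau)\le\sum_{i:\,z^{S_i}\in V}W_i.$$

Choosing $c_{i+1}$ so that $W_i/W_n=w_i/w_n$ for each $i<n$ proves (b). □

The set of subspaces of dimension $r$ is compact. Applying Lemma 3 to nearly optimal subspaces therefore gives

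$$\liminf_{\tau\to\infty}L_r\ge\Big(\max_{\dim V=r}\ \sum_{i:\,z^{S_i}\in V}w_i\Big)^{-1}. \tag{A.4}$$

### A.3. Proof of Theorem 3.2

*Proof.* Use a path through all subsets. A line contains at most one $z^S$, so equal weights in (A.4) give $\sup L_1\ge2^K$. Together with Theorem 3.1, this proves (i).

For (ii), note that $A$, $\omega$ and $\Sigma_\eta(\tau)$ do not depend on the weights, so the selected directions do not either. Delete any appended coordinates, and discard directions that become zero, since they carry no information. Choose a sequence of values of $\tau$ along which the remaining lines converge.

Since $M<2^K$, some $z^S$ lies on none of the limiting lines. For $\epsilon<1$, give this set the weight $1-\epsilon2^{-K}$. Lemma 3 yields $\limsup\sum_jJ(z_j)/J\le M\epsilon2^{-K}<\epsilon$. □

### A.4. Proof of Theorem 4.1

*Proof.* Clearing denominators gives $p_S=\pi_S/\sum_{S'}\pi_{S'}$, where

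$$\pi_S(\lambda)=\det(A_S'A_S)\prod_{k\in S}\operatorname{var}(\varepsilon_{kt})|\theta_k(e^{\mathrm i\lambda})|^2\prod_{k\notin S}|\phi_k(e^{\mathrm i\lambda})|^2. \tag{A.5}$$

For real $\rho$,

$$|1-\rho e^{\mathrm i\lambda}|^2=(1-\rho)^2\cos^2(\lambda/2)+(1+\rho)^2\sin^2(\lambda/2).$$

Allowing $\rho=0$, each $\pi_S$ is a positive constant times a product of exactly $n$ such terms. It is therefore a nonnegative combination of the $n+1$ functions $\sin^{2j}(\lambda/2)\cos^{2(n-j)}(\lambda/2)$. Collecting terms in Lemma 1, we obtain

$$F(\lambda)^{-1}=\sum_{j=0}^n\gamma_j(\lambda)G_j,$$

with $\gamma_j\ge0$ and constant matrices $G_j\ge0$.

Thus $J$ is the sum of the $n+1$ numbers $\pi^{-1}\omega'G_j\omega\int_0^\pi\gamma_j$. Select the $r$ largest, and let $V$ be the span of the corresponding vectors $G_j\omega$. Lemma 2, applied to the sum of the selected $\gamma_jG_j$, gives $J(V)\ge rJ/(n+1)$. This proves (i).

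The upper bounds in (ii) and (iii) follow from (i) and Theorem 3.1. The lower bound in (ii) is trivial for $n=0$. For $n\ge1$, apply (A.4) with equal weights to the first $\min(n+1,2^K)$ sets of a path through all subsets. By Lemma 3(a), the total order is at most $n$.

For (iii), use the path $S_i=\{1,\dots,i\}$, $0\le i\le K$, with equal weights. Each factor is then ARMA(1,1). The polynomials $z^{S_i}$ have distinct degrees, so a subspace of dimension $r$ contains at most $r$ of them. Now (A.4) gives $\sup L_r\ge(K+1)/r$. □

### A.5. Proof of Theorem 4.2

*Proof.* Put $d_S=\|Z_S\omega\|^2$, and consider only sets with $d_S>0$. By Lemma 1 and (A.5),

$$q_S=\frac{p_Sd_S}{h}=\frac{d_S\pi_S}{\sum_{S'}d_{S'}\pi_{S'}}$$

defines a probability vector for each $\lambda$. The denominator is positive, because its term with $S'=\emptyset$ is positive. We first bound the total variation of this vector.

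Write $d_S\pi_S=|P_S(e^{\mathrm i\lambda})|^2$, where $P_S$ is a real polynomial of degree at most $n$. List the real and imaginary parts of all the numbers $e^{-\mathrm in\lambda/2}P_S(e^{\mathrm i\lambda})$ in one real vector, and normalize it to a unit vector $v(\lambda)$.

For fixed $\xi$, the zeros of $\xi'v(\lambda)$ are those of a trigonometric sum with frequencies $-n/2,-n/2+1,\dots,n/2$. For almost every $\xi$ this sum is not identically zero, so it has at most $n$ zeros in $[0,2\pi)$.

The spherical Crofton formula (6) states that the length of a smooth curve $v$ on the unit sphere is $\pi$ times the expected number of zeros of $\xi'v$, for $\xi$ uniform on the sphere. Hence $\int_0^{2\pi}\|\dot v\|\,d\lambda\le\pi n$, where a dot denotes the derivative.

Each $q_S$ is the sum of the squares of two coordinates of $v$. Therefore $\frac12\sum_S|\dot q_S|\le\sum_j|v_j\dot v_j|\le\|\dot v\|$. Since $q_S(2\pi-\lambda)=q_S(\lambda)$,

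$$\int_0^\pi\frac12\sum_S|\dot q_S|\,d\lambda\le\frac{\pi n}2.$$

Divide $[0,\pi]$ into $3n$ intervals, each contributing at most $\pi/6$ to this integral. On one such interval $I$, let $\nu_S=\min_Iq_S$. Because $\sum_S\dot q_S=0$, the negative parts of the $\dot q_S$ add up to $\frac12\sum_S|\dot q_S|$. Comparison with the left endpoint of $I$ gives $\sum_S\nu_S\ge1-\pi/6$.

Put $G_I=\sum_S\nu_SZ_S/d_S$. For $\lambda\in I$,

$$h(\lambda)G_I\le F(\lambda)^{-1},\qquad\omega'G_I\omega=\sum_S\nu_S.$$

By Lemma 2, any $V$ containing $G_I\omega$ has $h_V\ge(1-\pi/6)h$ on $I$. Select the $r$ intervals on which the integral of $h$ is largest, and let $V$ be spanned by their vectors $G_I\omega$. Then

$$J(V)\ge\Big(1-\frac\pi6\Big)\frac r{3n}J\ge\frac r{7n}J.$$

The last assertion of the theorem follows from Theorems 3.1 and 4.1. □

### A.6. Proof of Theorem 5.1

We use the following theorem of Bollobás (4). Suppose that pairs of sets $(R_j,C_j)$ have sizes $|R_j|=a$ and $|C_j|=b$, and that $R_j\cap C_l=\emptyset$ if and only if $j=l$. Then there are at most $\binom{a+b}a$ pairs.

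**Lemma 4.** *Consider $M\ge m$ linear forms on a space of dimension $m+1$, any $m+1$ or fewer of which are linearly independent. For a set $S$ of $m$ forms, let $D_S$ be the line on which they all vanish. A subspace $V$ of dimension at most $r$ contains at most $\binom{M-m+r-1}{r-1}$ of these lines.*

*Proof.* The bound is nondecreasing in $r$, so assume that $\dim V=r\ge1$. Distinct sets give distinct lines, since $m+1$ independent forms cannot all vanish on a line.

If $D_S\subseteq V$, the restrictions to $V$ of the forms in $S$ have rank $r-1$. Choose $R_S\subseteq S$ of size $r-1$ whose common zero set in $V$ is $D_S$. If also $D_{S'}\subseteq V$, then $R_S\subseteq S'$ implies $D_{S'}=D_S$, and hence $S'=S$. Bollobás's theorem applies to the pairs $(R_S,S^c)$. □

*Proof of Theorem 5.1.* We shall use the identity, valid for $r-1\le m\le K$,

$$\frac{\binom{K-m+r-1}{r-1}}{\binom Km}=\frac{\binom m{m-r+1}}{\binom K{m-r+1}}=\frac{\binom{K+r-1}{r-1}}{\binom{K+r-1}m}. \tag{A.6}$$

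The minimum of this ratio is $1/\Lambda(K,r)$, attained at $m=\lfloor(K+r-1)/2\rfloor$.

*Lower bound.* Take this value of $m$. Apply Lemma 4 to the forms $z(1),\dots,z(K)$ on the polynomials of degree at most $m$, and to the intersection of $V$ with that space. It shows that a subspace of dimension $r$ contains at most a fraction $1/\Lambda(K,r)$ of the vectors $z^S$ with $|S|=m$. Use (A.4) with a path through all subsets, and let the weights approach the uniform distribution on the sets of size $m$.

*Upper bound.* Let $E$ be a subspace of dimension $K+1$ containing $\omega$ and all the loadings. Put $E_S=E\cap\operatorname{range}Z_S$. Then $\dim E_S=K+1-|S|$ and $Z_S\omega\in E_S$.

For $V\subseteq E$, let $Q_S$ be the orthogonal projector on $V\cap E_S$, and put $\bar p_S=\pi^{-1}\int_0^\pi p_S$. Since $Q_S\le Z_S$, Lemma 1 and Lemma 2 with $G=\sum_Sp_SQ_S$ give

$$J=\sum_S\bar p_S\|Z_S\omega\|^2,\qquad J(V)\ge\sum_S\bar p_S\|Q_S\omega\|^2. \tag{A.7}$$

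Fix $m$ with $r-1\le m\le K$. Choose a set $R$ of size $m-r+1$ uniformly at random. Then choose $V$ uniformly among the $r$-dimensional subspaces of $E_R$.

If $R\subseteq S$, the intersection $V\cap E_S$ has dimension at least $r-|S\setminus R|$. Its conditional distribution is invariant under the orthogonal group of $E_S$. Therefore

$$\mathbb E\big(\|Q_S\omega\|^2\mid R\big)\ge\frac{r-|S\setminus R|}{K+1-|S|}\,\|Z_S\omega\|^2 .$$

When $|S|=m$, the event $R\subseteq S$ has probability (A.6), and on this event $|S\setminus R|=r-1$. It follows that

$$\mathbb E\|Q_S\omega\|^2\ge\frac{\|Z_S\omega\|^2}{(K+1-m)\,\Lambda(K,r)}. \tag{A.8}$$

When $m=r-1$ the set $R$ is empty. In that case (A.8) holds for all $|S|\le m$, because $(r-|S|)/(K+1-|S|)\ge1/(K+2-r)$.

By (A.7) and (A.8), the sets of size $m$ contribute at most $(K+1-m)\Lambda(K,r)J/L_r$ to $J$. For $m=r-1$ this bound covers all smaller sets as well. Summing over $m$, and using $\sum_{m=r-1}^K(K+1-m)=(s+1)(s+2)/2$, completes the proof. □

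### A.7. Proof of Theorem 6.1

*Proof.* Put $M=N+K$, and let $b_1,\dots,b_M$ be the columns of $[A,I]$. Then $F=\sum_{k=1}^Mf_kb_kb_k'$, where $f_{K+1},\dots,f_M$ are the idiosyncratic spectra. In this proof $S$ ranges over the subsets of $\{1,\dots,M\}$ of size $N-1$. Define the vector $\zeta_S$ by $\zeta_S'v=\det[(b_k)_{k\in S},v]$ for all $v$.

*Upper bound.* Expand $\det(F+vv')$ by the Cauchy–Binet formula, and compare it with $\det F\,(1+v'F^{-1}v)$. This gives

$$F^{-1}=\sum_S\frac{\prod_{k\in S}f_k}{\det F}\,\zeta_S\zeta_S'.$$

Let $J=\sum_SJ_S$ be the corresponding decomposition of the information.

For a set $R$ of size $N-r$, let $V_R$ be the span of the $\zeta_S$ with $S\supseteq R$. If the vectors $b_k$, $k\in R$, are linearly dependent, all these $\zeta_S$ vanish. Otherwise $V_R$ is orthogonal to $N-r$ independent vectors. In either case $\dim V_R\le r$, and Lemma 2 gives $\sum_{S\supseteq R}J_S\le J/L_r$. Averaging over $R$,

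$$\frac1{L_r}\ge\binom{N-1}{N-r}\Big/\binom{M}{N-r}=\prod_{j=0}^K\frac{r+j}{N+j}.$$

*Lower bound.* Choose $A$ and $\omega$ so that any $N$ columns of $[A,I,\omega]$ are linearly independent, which holds for generic choices. Put $z^S=\zeta_S/(\zeta_S'\omega)$. Partition $[0,\pi]$ into $\binom M{N-1}$ intervals $I_S$ of equal length. On $I_S$ set

$$f_k=\tau\quad(k\in S),\qquad f_k=\Big\{\sum_{l\notin S}(b_l'z^S)^2\Big\}^{-1}\quad(k\notin S).$$

Then $F$ is constant on $I_S$ and $(z^S)'Fz^S=1$ there. Hence $J\ge1$.

Let $\tau\to\infty$, and let subspaces $V_\tau$ of dimension $r$ converge to $V$. Consider vectors $z\in V_\tau$ with $z'\omega=1$ for which $z'Fz$ stays bounded on $I_S$. They satisfy $b_k'z\to0$ for $k\in S$. Hence they converge to $z^S$, so that $z^S\in V$ and $\liminf z'Fz\ge1$. It follows that $\limsup h_{V_\tau}\le\mathbf 1\{z^S\in V\}$ on $I_S$.

By Lemma 4 with $m=N-1$, the subspace $V$ contains at most $\binom{r+K}{K+1}$ of the $\binom{N+K}{K+1}$ vectors $z^S$. Compactness, as in (A.4), gives the matching lower bound. □

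### A.8. Proof of Theorem 7.1

*Proof.* We describe two components. The others are pure noise, appended as in Appendix A.2.

(i) Let $\varepsilon_t$ be unit Gaussian white noise, and put $x_{1t}=\varepsilon_{t-1}$ and $x_{2t}=(\varepsilon_t+\varepsilon_{t-2})/2$. These factors are uncorrelated at lag zero. Their spectral density matrix is $vv'$ with $v=(1,\cos\lambda)'$. It is real, so their autocovariance matrices are symmetric.

Take $A=\sqrt\tau\,I$, $\Sigma_\eta=I$ and $\omega=(0,1)'$. Then $F=I+\tau vv'$. Using the vector orthogonal to $v$ in (2.2) gives $h\ge1/(1+\cos^2\lambda)$, so $J\ge1/2$.

A direction that carries any information can be scaled to $z=(z_1,1)'$, and then $z'Fz\ge1+\tau(z_1+\cos\lambda)^2$. The set of $\lambda\in[0,\pi]$ where $|z_1+\cos\lambda|\le\delta$ has measure at most $C\sqrt\delta$, uniformly in $z_1$. Hence

$$\sup_zJ(z)\le C\sqrt\delta+1/(\tau\delta^2),$$

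which tends to zero for $\delta=\tau^{-2/5}$.

(ii) When the sample ends at $t_0$, the outlier shifts only the last innovation. The information in the whole series is $\omega'\Omega^{-1}\omega$, where $\Omega$ is the innovation covariance matrix. The information in $z'y_t$ is $(z'\omega)^2/\sigma^2(z)$, where $\sigma^2(z)$ is the innovation variance of that series. The Kolmogorov–Szegő formulas (11) state that

$$\log\det\Omega=\frac1\pi\int_0^\pi\log\det F\,d\lambda,\qquad\log\sigma^2(z)=\frac1\pi\int_0^\pi\log z'Fz\,d\lambda.$$

Let $a_0=(1,0)'$, $a_1=(1,1)'$, $a_2=(0,1)'$ and $\Sigma_\eta=\operatorname{diag}(1,1/\tau)$. Divide $[0,\pi]$ into equal intervals $I_0,I_1,I_2$. Let $g_k$ equal $\tau$ on $I_k$ and $1$ elsewhere. Take $A=[a_1,a_2]$ and $f_k=g_k/g_0$ for $k=1,2$. Then

$$g_0F=\sum_{k=0}^2g_ka_ka_k'+\frac{g_0}\tau\,a_2a_2'.$$

At each frequency this is a bounded matrix plus a rank one matrix of order $\tau$. Hence $\det(g_0F)\le C\tau$. The geometric mean of $g_0$ is $\tau^{1/3}$, so $\det\Omega\le C\tau^{1/3}$. Choose $\omega$ as a unit eigenvector for the smallest eigenvalue of $\Omega$. Then $\omega'\Omega^{-1}\omega\ge c\tau^{-1/6}$.

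Any two of the $a_k$ are linearly independent. For every unit $z$, at least two of the numbers $(a_k'z)^2$ therefore exceed a fixed $c>0$. Thus $g_0\,z'Fz$ is at least $c$ everywhere, and at least $c\tau$ on two of the three intervals. It follows that $\sigma^2(z)\ge c\tau^{1/3}$.

Every projection thus has information at most $C\tau^{-1/3}$, and the loss is at least a constant times $\tau^{1/6}$. □
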